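# Exact Redundancy for Symmetric Rate-Distortion with Window Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniform finite-alphabet source with a symmetric distortion measure and $0<D<D^*$, Sriramu and Wagner showed that variable-length coding at blocklength $n$ has redundancy $\frac{\log n}{2n}$. We ask how much stronger the distortion guarantee can be made at that price. Suppose the distortion must be at most $D$ on the block and on every window of length $\lfloor\alpha n\rfloor$, for all $\alpha$ in a compact set $\mathcal F\subset(0,1)$. For the same sources, the redundancy remains $\frac{\log n}{2n}$ if and only if $1$ is not a sum of elements of $\mathcal F$, with repetitions allowed. Otherwise it is at least $\frac{2\log n}{n}$. For a single window length $w$ with $n/w$ bounded, we find the redundancy up to $O(1/n)$. Windows of length $\lfloor n/k\rfloor$ raise it to $\frac{k^2\log n}{2n}$, while every other fixed fraction of the block is free. The lower bounds persist when the worst distortion is constrained only in expectation. They can fail without symmetry.

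## I. Introduction

A $d$-semifaithful code reproduces each source block within a prescribed distortion $D$. Its *redundancy* is the amount by which its expected rate exceeds the rate-distortion function at blocklength $n$. The guarantee concerns the block as a whole, and it allows a long stretch of the block to be reproduced at a distortion above $D$.

For discrete memoryless sources, Zhang, Yang and Wei [2] placed the redundancy between $\frac{\log n}{2n}$ and $\frac{\log n}{n}$, under regularity conditions and up to lower-order terms. (Logarithms are natural and rates are in nats.) Sriramu and Wagner [1] proved that $\frac{\log n}{2n}$ is exact for symmetric source–distortion pairs, under both an almost-sure and an average constraint. Fan [3] has since found the coefficient under both constraints for general finite alphabets at interior distortion levels. All of these results constrain a single sum of distortions.

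The coefficient in [1] therefore cannot be lowered, but one can ask for a better guarantee at the same rate. We keep the symmetric setting and also require distortion at most $D$ on every window whose length is one of a prescribed set of fractions of the block. We determine exactly which compact sets of fractions leave the redundancy unchanged.

The answer is arithmetic. Guaranteeing every window of length $0.499n$ costs only $O(1)$ nats per block, and so does guaranteeing every window of length $0.501n$. Guaranteeing every window of length $n/2$ quadruples the redundancy. More generally, windows of length $n/k$ multiply it by $k^2$.

The achievability proof uses the random coding scheme of [1], which reduces the problem to estimating the probability of a distortion ball. After exponential tilting, the accumulated excess distortion is a random walk that must end near zero. The window constraints say that each of its chords of a prescribed length must point downward.

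This explains the arithmetic. By the universal chord theorem of Lévy [4], a continuous function on $[0,1]$ with equal end values has a horizontal chord of length $1/k$ for every integer $k$, and no other length is forced. Hopf [5] showed that the sets of lengths that can be avoided are governed by closure under addition. When horizontal chords can be avoided, the walk has room to meet every constraint at a bounded cost. For windows of length $n/k$ it has no room, and its $k$ pieces form a system of non-crossing bridges.

Cutting a moving sum into non-crossing paths is a classical device, used by Shepp [6] and by Huntington and Naus [7]. The exponent $k^2/2$ for $k$ non-crossing bridges is also classical [8], and ordered walks with general steps are treated in [9]–[11]. We need bounds that are uniform in the step law and the spacing of the walks, and we prove them in the appendix by adapting the methods of those papers. Window constraints have been studied in channel coding [12], [13]. We know of no earlier redundancy result for windows that occupy a fixed fraction of the block.

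The converse follows [1] in comparing the pre-image of each reconstruction with a distortion ball. Some assumption like symmetry is needed for it. Section VI gives a source with a straight rate-distortion segment for which the coefficient is at most $k/2$ rather than $k^2/2$.

## II. Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets of equal size, and let $d:\mathcal X\times\mathcal Y\to[0,D_{\max}]$. The source $X^n$ is i.i.d.

**Definition 1** ([1]). The source–distortion pair is *symmetric* if the following hold:

1. The source is uniform.
2. The rows of $d$ are permutations of one another, and so are its columns.
3. Every row contains a zero, and $d$ is not identically zero.

For a symmetric pair with $Y$ uniform, the variables $d(X,y)$ and $d(x,Y)$ have the same law for all $x$ and $y$. Let $\mathsf d$ have this law, and put $D^*=E[\mathsf d]$.

**Definition 2.** For a set $\mathcal K\subset\{1,\dots,n\}$ of window lengths, let
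$$
d_{\mathcal K}(x^n,y^n)=\max_{w\in\mathcal K\cup\{n\}}\ \max_{0\le s\le n-w}\ \frac1w\sum_{i=s+1}^{s+w}d(x_i,y_i).
$$
A *scheme* consists of an encoder and a decoder that share a random variable $U$ independent of $X^n$. For each value of $U$, the encoder's outputs are prefix-free. The rate is the expected description length in nats, divided by $n$.

Let $\overline R_n(D;\mathcal K)$ be the infimum of the rates of schemes whose reconstruction $Y^n$ satisfies $d_{\mathcal K}(X^n,Y^n)\le D$ almost surely. Let $R_n(D;\mathcal K)$ be the infimum under the constraint $E[d_{\mathcal K}(X^n,Y^n)]\le D$.

Clearly $R_n\le\overline R_n$. The case $\mathcal K=\emptyset$ is the problem of [1]. Note that the expectation is taken after the maximum over windows.

### A. Rate-distortion function

Let $\Lambda(\lambda)=\log E[e^{-\lambda\mathsf d}]$. The function $-\Lambda'$ decreases strictly from $D^*$ to $0$ on $[0,\infty)$. For $0<t<D^*$, define $\lambda_t>0$ by $-\Lambda'(\lambda_t)=t$. The rate-distortion function of a symmetric pair is [1]
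$$
R_I(t)=-\lambda_t t-\Lambda(\lambda_t).
$$
It has derivative $-\lambda_t$ and is strictly convex.

By symmetry, the ball probability
$$
p(t)=P\big(d_{\mathcal K}(X^n,y^n)\le t\big)
$$
does not depend on $y^n$. It also equals $P(d_{\mathcal K}(x^n,Y^n)\le t)$ for every $x^n$ when $Y^n$ is uniform.

Let $\mathsf d_1,\dots,\mathsf d_n$ be i.i.d. copies of $\mathsf d$, and let $Q_t$ be the measure under which each is tilted by $e^{-\lambda_t\mathsf d-\Lambda(\lambda_t)}$. Put
$$
Z_i=\mathsf d_i-t,\qquad W(s)=Z_1+\dots+Z_s .
$$
Under $Q_t$, the $Z_i$ are i.i.d., centered and bounded by $D_{\max}$. Their variance is bounded below when $t$ ranges over a compact subset of $(0,D^*)$.

Let $\mathcal E$ be the event that $W(s+w)\le W(s)$ for all $w\in\mathcal K\cup\{n\}$ and $0\le s\le n-w$. A change of measure gives
$$
p(t)=e^{-nR_I(t)}J(t),\qquad J(t):=E_{Q_t}\big[e^{\lambda_tW(n)}\mathbf 1_{\mathcal E}\big].\tag{1}
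$$

## III. Main Results

The first theorem identifies the guarantees that can be added for free.

**Theorem 1.** *Consider a symmetric pair and $0<D<D^*$. Let $\mathcal F\subset(0,1)$ be nonempty and compact, and let $\mathcal K=\{\lfloor\alpha n\rfloor:\alpha\in\mathcal F\}$.*

*(i) If no finite sum of elements of $\mathcal F$, with repetitions allowed, equals $1$, then $R_n(D;\mathcal K)$ and $\overline R_n(D;\mathcal K)$ both equal*
$$
R_I(D)+\frac{\log n}{2n}+O\Big(\frac1n\Big).
$$

*(ii) Otherwise, both are at least*
$$
R_I(D)+\frac{2\log n}{n}-O\Big(\frac1n\Big).
$$

*The implied constants depend only on the pair, $D$ and $\mathcal F$.*

For example, $\mathcal F=[0.51,0.99]$ and $\mathcal F=[0.34,0.49]$ are free. The fractions $0.3$ and $0.7$ are free separately but not together.

The second theorem gives the exact price of a single window length.

**Theorem 2.** *Consider a symmetric pair and $0<D<D^*$. For $1\le w\le n$, let $\kappa$ be the integer nearest to $n/w$, with ties rounded down, and let $\rho=|n-\kappa w|$. Then $R_n(D;\{w\})$ and $\overline R_n(D;\{w\})$ both equal*
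$$
R_I(D)+\frac{\log n}{2n}+\frac{\kappa^2-1}{2n}\log\frac{n}{\rho+1}+O\Big(\frac1n\Big).
$$
*The implied constant depends only on the pair, $D$ and $\kappa$.*

For $w=\lfloor n/k\rfloor$ with $k$ fixed, the redundancy is $\frac{k^2\log n}{2n}+O(1/n)$. Taking $k=2$ shows that the constant $2$ in Theorem 1(ii) is the best possible. If instead $\rho$ is of order $n^\beta$ with $0\le\beta\le1$, the coefficient of $\frac{\log n}{n}$ is $\frac12+\frac12(1-\beta)(\kappa^2-1)$.

We do not determine the exact redundancy for a general $\mathcal F$ in case (ii).

## IV. Proof of the Achievability Results

We use the scheme of [1]. The common randomness is an infinite list of independent uniform words in $\mathcal Y^n$. The encoder describes the index of the first word $y^n$ with $d_{\mathcal K}(X^n,y^n)\le D$.

Whatever the source word, this index is geometric with parameter $p(D)$, so its entropy is at most $1-\log p(D)$. A Shannon code for the index and (1) give
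$$
n\overline R_n(D;\mathcal K)\le nR_I(D)-\log J(D)+1+\log2.\tag{2}
$$
It remains to bound $J(D)$ from below. We may assume that $n$ is large.

We need two estimates on random walks. In both, the steps are i.i.d., centered, bounded in absolute value by $D_{\max}$, and of variance at least $\sigma^2>0$. The constants depend on the step law only through $D_{\max}$ and $\sigma$. Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $|I|$ is the length of an interval $I$.

**Lemma 1.** *Let $S$ be such a walk.*

*(i) For every interval $I$ and $m\ge1$,*
$$P(S(m)\in I)\le C(1+|I|)/\sqrt m.$$

*(ii) For every $H\ge1$ there are $G_0,L_0\ge 1$ and $c>0$ such that, whenever $I\subset[-H\sqrt m,H\sqrt m]$ and $|I|\ge G_0$,*
$$
P\Big(S(m)\in I,\ \max_{s\le m}|S(s)|\le L_0\sqrt m\Big)\ge c|I|/\sqrt m .
$$

Now let $S_1,\dots,S_\ell$ be independent walks of length $m$ with a common step law, and let $T=\sum_jS_j(m)$ be their *total*. Let $\mathcal O(g)$ be the event that, for all $j<\ell$ and $0\le s\le m$,
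$$
S_{j+1}(s)-S_j(s)\le g\quad\text{and}\quad [S_{j+1}(s)-S_{j+1}(m)]-[S_j(s)-S_j(m)]\le g .
$$
In words, the walks do not cross when they are placed $g$ apart at either end. On this event $|S_{j+1}(m)-S_j(m)|\le g$, and hence
$$
|S_j(m)-T/\ell|\le\ell g\quad\text{for all }j.\tag{3}
$$

**Lemma 2.** *Fix $\ell\ge1$.*

*(i) For all $m\ge1$, $g\ge1$ and every interval $I$,*
$$
P(\mathcal O(g),\,T\in I)\le C(1+|I|)\,g^{\ell^2-1}m^{-\ell^2/2}.
$$

*(ii) For every $H\ge1$ there are $G\ge1$ and $c>0$ such that, whenever $G\le g\le\sqrt m$, $I\subset[-H\sqrt m,H\sqrt m]$ and $|I|\ge G$,*
$$
P(\mathcal O(g),\,T\in I)\ge c\,|I|\,g^{\ell^2-1}m^{-\ell^2/2}.
$$

Both lemmas are proved in the appendix.

### A. Theorem 1(i)

We first construct a Lipschitz function $f$ with
$$
f(0)=f(1)=0,\qquad f(x+\alpha)\le f(x)-1\quad(x\ge0,\ \alpha\in\mathcal F).\tag{4}
$$
Let $\mathcal F_j$ be the set of sums of $j$ elements of $\mathcal F$, with $\mathcal F_0=\{0\}$, and let $\alpha_0=\min\mathcal F$. For $L\ge2/\alpha_0$, define
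$$
\varphi(x)=\inf_{j\ge0}\big[L\operatorname{dist}(x,\mathcal F_j)-j\big].
$$
The bracket is at least $j-Lx$. So $\varphi$ is finite and $L$-Lipschitz, and $\varphi(0)=0$. Since $\mathcal F_j+\alpha\subset\mathcal F_{j+1}$, we have $\varphi(x+\alpha)\le\varphi(x)-1$.

Next consider $x=1$. For $j\ge2/\alpha_0$, the bracket is at least $Lj\alpha_0/2-j\ge0$. For each of the finitely many smaller $j$, the set $\mathcal F_j$ is compact and does not contain $1$. Thus $\varphi(1)\ge0$ once $L$ is large. The function $f(x)=\varphi(x)-x\varphi(1)$ then satisfies (4) and is $2L$-Lipschitz.

Take $G_0$ and $L_0$ from Lemma 1(ii) with $H=2$, and consider the event
$$
|W(s)-\sqrt n f(s/n)|\le\sqrt n/3\ \text{ for all }s\le n,\qquad -G_0\le W(n)\le0.\tag{5}
$$
On this event, for $w=\lfloor\alpha n\rfloor$ and large $n$,
$$
W(s+w)-W(s)\le\sqrt n\Big(-1+\frac{2L}n+\frac23\Big)<0 .
$$
So (5) implies $\mathcal E$.

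To bound the probability of (5), fix $\epsilon>0$ with $2L\sqrt\epsilon\le1/2$ and $(L_0+3)\sqrt\epsilon\le1/3$, and let $m=\lfloor\epsilon n\rfloor$. By Donsker's theorem, with $Q_D$-probability at least $c$,
$$
|W(s)-\sqrt nf(s/n)|\le\sqrt m\quad\text{for all }s\le n-m .
$$
For $n-m\le s\le n$ we have $|\sqrt nf(s/n)|\le\sqrt m/2$, so this implies $|W(n-m)|\le\frac32\sqrt m$.

By Lemma 1(ii), with conditional probability at least $c/\sqrt n$, the last $m$ steps bring the walk into $[-G_0,0]$ without moving it by more than $L_0\sqrt m$. Then (5) holds. Therefore $J(D)\ge c/\sqrt n$, and (2) gives the upper bound in Theorem 1(i).

### B. Theorem 2

Write $n=kw+r$ with $0\le r<w$. Cut the block into consecutive segments
$$
A_0,B_0,A_1,B_1,\dots,B_{k-1},A_k,
$$
where each $A_j$ has length $r$ and each $B_j$ has length $w-r$. Let $A_j(s)$ and $B_j(s)$ be the sums of the first $s$ variables $Z_i$ in these segments, and let $a_j$ and $b_j$ be the full sums. For $0\le j<k$, put
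$$
u_j=-(a_j+b_j),\qquad v_j=-(b_j+a_{j+1}).
$$
These are the slacks of the windows that consist of two whole segments.

The window that starts after position $jw+s$, where $0\le s\le r$ and $j\le k-1$, has sum
$$
A_{j+1}(s)-A_j(s)-u_j=[A_{j+1}(s)-a_{j+1}]-[A_j(s)-a_j]-v_j .
$$
The window that starts after position $jw+r+s$, where $0\le s\le w-r$ and $j\le k-2$, has sum
$$
B_{j+1}(s)-B_j(s)-v_j=[B_{j+1}(s)-b_{j+1}]-[B_j(s)-b_j]-u_{j+1}.
$$
Every window of length $w$ is of one of these forms. We obtain two facts about the independent families of walks $(A_j)$ and $(B_j)$.

- **(F1)** If both families satisfy $\mathcal O(g)$ and every slack is at least $g$, then every window of length $w$ has a nonpositive sum.
- **(F2)** If every window of length $w$ has a nonpositive sum, then the slacks are nonnegative. Both families then satisfy $\mathcal O(g)$ for any $g$ that is at least the largest slack.

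Call $(B_j)$ the *long* family if $r\le w/2$, and $(A_j)$ otherwise. The long family has $\kappa$ walks of length $m=w-\rho\ge w/2$. The other, *short*, family has $\ell=\kappa\pm1$ walks of length $\rho\le m$. Let $T_{\rm L}$ and $T_{\rm S}$ be their totals, so that $W(n)=T_{\rm L}+T_{\rm S}$.

Each slack involves one walk from each family. If both families satisfy $\mathcal O(g)$, then (3) shows that
$$
\text{every slack is at least }-\frac{T_{\rm L}}{\kappa}-\frac{T_{\rm S}}{\ell}-2(\kappa+1)g.\tag{6}
$$
Put $H_0=\kappa(\kappa+1)(2\kappa+3)$. Let $G$ be large enough for Lemma 2(ii) to apply, with $H=H_0+2$, to both families.

*Case 1: $\rho\ge G^2$.* Take $g=\sqrt\rho$. By Lemma 2(ii), with probability at least $c$, the short family satisfies $\mathcal O(g)$ and
$$
(\ell-\kappa)T_{\rm S}\in[H_0g,(H_0+1)g].
$$
Condition on the short family. By the same lemma, with probability at least $cg^{\kappa^2-1}m^{-\kappa^2/2}$, the long family satisfies $\mathcal O(g)$ and $T_{\rm L}\in[-T_{\rm S}-G,-T_{\rm S}]$.

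On these events $-G\le W(n)\le0$. By (6), every slack is at least
$$
\frac{(\ell-\kappa)T_{\rm S}}{\kappa\ell}-2(\kappa+1)g\ge g .
$$
So $\mathcal E$ holds by (F1).

*Case 2: $\rho<G^2$.* Take the constant $g=G+2D_{\max}G^2$. The short family always satisfies $\mathcal O(g)$ and $|T_{\rm S}|\le\ell g$. Put $C_0=\kappa(2\kappa+4)g$.

For large $n$, Lemma 2(ii) shows that with probability at least $cm^{-\kappa^2/2}$, the long family satisfies $\mathcal O(g)$ and $T_{\rm L}\in[-C_0-G,-C_0]$. Then $-2C_0-G\le W(n)\le0$, and by (6) every slack is at least $g$. Again $\mathcal E$ holds.

Since $m\le n\le(2\kappa+1)m$, both cases give
$$
J(D)\ge c\,(\rho+1)^{(\kappa^2-1)/2}\,n^{-\kappa^2/2}.\tag{7}
$$
Substituting (7) into (2) proves the upper bound in Theorem 2.

## V. Proof of the Converse Results

Let $D_1=D/2$ and $D_2=(D+D^*)/2$. We first show that an upper bound on $J$ over $[D_1,D_2]$ yields a converse under the average constraint. The use of pre-image sets and curvature follows [1]. A related bound that is linear in the conditional mean appears in [3, Lemma 2].

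**Lemma 3.** *Suppose that $J(t)\le C_1\Pi_n$ for all $t\in[D_1,D_2]$, where $\Pi_n\ge n^{-C_2}$. Then*
$$
nR_n(D;\mathcal K)\ge nR_I(D)-\log\Pi_n-C,
$$
*where $C$ depends only on the pair, $D$, $C_1$ and $C_2$.*

*Proof.* Put $\lambda=\lambda_D$, and let $\psi(t)=R_I(D)-\lambda(t-D)$ be the tangent at $D$. We claim that
$$
p(t)\le C\Pi_ne^{-n\psi(t)}\quad\text{for all real }t.\tag{8}
$$
On $[D_1,D_2]$ this follows from (1) and $R_I\ge\psi$.

For the remaining $t$, let $\eta=\min_i[R_I(D_i)-\psi(D_i)]$, which is positive by strict convexity. Take $i=1$ if $t<D_1$ and $i=2$ if $t>D_2$. Then $(\lambda-\lambda_{D_i})(t-D_i)\ge0$. The Chernoff bound for the distortion of the whole block gives
$$
p(t)\le e^{-n[R_I(D_i)-\lambda_{D_i}(t-D_i)]}\le e^{-n\psi(t)-n\eta}.
$$
Since $e^{-n\eta}\le C\Pi_n$, this proves (8).

Now take any scheme that meets the average constraint. Fix a value of $U$ and a word $y^n$ whose pre-image $A\subset\mathcal X^n$ is nonempty. Define $t_A$ by $P(A)=C\Pi_ne^{-n\psi(t_A)}$. By (8),
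$$
P\big(d_{\mathcal K}(X^n,y^n)\le t\mid A\big)\le e^{n\lambda(t-t_A)}.
$$
Integrating over $t\le t_A$ gives $E[d_{\mathcal K}\mid A]\ge t_A-1/(n\lambda)$. Hence
$$
-\log P(A)\ge n\psi\big(E[d_{\mathcal K}\mid A]\big)-\log(C\Pi_n)-1 .
$$
Average this over $(U,Y^n)$. The left side becomes $H(Y^n\mid U)$, which is at most the expected description length. Since $\psi$ is affine and decreasing, the first term on the right becomes at least $n\psi(D)=nR_I(D)$. ∎

The bounds below are uniform in $t\in[D_1,D_2]$. On that interval $\lambda_t\ge\lambda_*:=\lambda_{D_2}>0$.

### A. Theorem 1

On $\mathcal E$ we have $W(n)\le0$. For every $\mathcal K$, Lemma 1(i) therefore gives
$$
J(t)\le\sum_{i\ge0}e^{-\lambda_*i}\,Q_t\big(-i-1<W(n)\le-i\big)\le C/\sqrt n .
$$
With Lemma 3, this completes the proof of part (i).

For part (ii), suppose that $\alpha_1+\dots+\alpha_k=1$ with all $\alpha_i\in\mathcal F$. Then $k\ge2$, and we may take $\alpha_1$ to be the smallest term. Put
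$$
m=\lfloor\alpha_1n\rfloor,\qquad n'=\sum_i\lfloor\alpha_in\rfloor .
$$
Then $2m\le n'$ and $0\le n-n'<k$.

Let $S_1$ and $S_2$ be the walks formed from the first $m$ and the last $m$ of $Z_1,\dots,Z_{n'}$. They are independent.

Assume that $\mathcal E$ holds. Then $S_1(m)\le0$ and $S_2(m)\le0$. Every window of length $n'-m$ is a concatenation of windows with lengths in $\mathcal K$, so its sum is nonpositive too. This says that
$$
W(n')-S_2(m)+S_2(s)-S_1(s)\le0\qquad(0\le s\le m).\tag{9}
$$
Taking $s=0$ and $s=m$ shows that $S_1(m)$ and $S_2(m)$ both lie in $[W(n'),0]$.

If in addition $|W(n')|\le g$, then (9) implies that $(S_1,S_2)$ satisfies $\mathcal O(g)$, with total in $[-2g,0]$. By Lemma 2(i), this has probability at most $Cg^4m^{-2}$. Since $W(n)\le W(n')+kD_{\max}$,
$$
J(t)\le C\sum_{g\ge1}e^{-\lambda_*(g-1)}g^4m^{-2}\le Cn^{-2}.
$$
Lemma 3 now gives part (ii).

### B. Theorem 2

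We use the notation of Section IV-B. Let $T_A=\sum_ja_j$ and $T_B=\sum_jb_j$. Comparing the coefficients of each $a_j$ and $b_j$ gives the identity
$$
\sum_{j=0}^{k-1}\big[(k-j)u_j+(j+1)v_j\big]=-kT_A-(k+1)T_B .
$$
The right side equals both $-kW(n)-T_B$ and $-(k+1)W(n)+T_A$. On $\mathcal E$ the slacks are nonnegative, and each has a coefficient of at least one. Hence
$$
\text{every slack is at most }(k+1)|W(n)|+|T_{\rm S}|.\tag{10}
$$

Condition on the short family, and suppose that $\mathcal E$ holds with $-i-1<W(n)\le-i$. Then $T_{\rm L}$ lies in a given interval of length one. By (10) and (F2), the long family satisfies $\mathcal O(g)$ with $g=(k+1)(i+1)+|T_{\rm S}|$. Lemma 2(i) gives
$$
J(t)\le Cm^{-\kappa^2/2}\sum_{i\ge0}e^{-\lambda_*i}\,E_{Q_t}\Big[\big((k+1)(i+1)+|T_{\rm S}|\big)^{\kappa^2-1}\Big].
$$
The variable $T_{\rm S}$ is a sum of at most $(\kappa+1)\rho$ independent, centered, bounded terms. So $E|T_{\rm S}|^{q}\le C_q\,\rho^{q/2}$ for every $q>0$, and
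$$
J(t)\le C(\rho+1)^{(\kappa^2-1)/2}\,n^{-\kappa^2/2}.
$$
This matches (7). Lemma 3 completes the proof of Theorem 2. ∎

## VI. On Straight Rate-Distortion Functions

A straight segment of $R_I$ lets a code choose where in the block to spend its rate. In [1] this lowers the redundancy under an average constraint. Here it lowers the redundancy even under the almost-sure constraint.

Take a uniform binary source with Hamming distortion, and add an erasure letter with constant distortion $\gamma\in(0,1/2)$. This pair is not symmetric. Let $h$ be the binary entropy function. Then $R_I$ is the lower convex envelope of the curve $\log2-h(\cdot)$ and the point $(\gamma,0)$. It is straight on an interval $[D_0,\gamma]$ with $0<D_0<\gamma$.

Fix $k\ge2$ and $0<\theta<1/k$, and let $D=\theta D_0+(1-\theta)\gamma$. Then $R_I(D)=\theta(\log2-h(D_0))$. We show that, for $n=kw$,
$$
\overline R_n(D;\{w\})\le R_I(D)+\frac{k\log n}{2n}+O\Big(\frac1n\Big).\tag{11}
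$$
Thus neither Theorem 2 nor, taking $k=2$, Theorem 1(ii) extends to all pairs.

Put $m_0=\lceil\theta w\rceil$ and $m=m_0+2s_0$, where $s_0$ is a constant chosen below. For large $w$ we have $km\le w$. For $j=1,\dots,k$, encode the segment of length $m$ that starts after position $j(w-m)$, and erase everything else. These segments are disjoint, and every window of length $w$ contains at least one of them in full.

Call an error pattern on a segment *acceptable* if all of the following hold:

- Its first and last $s_0$ positions are correct.
- It has exactly $\lfloor m_0D_0\rfloor$ errors.
- Each prefix and each suffix has average distortion at most $\gamma$.

If all $k$ patterns are acceptable, every window has total distortion at most $m_0D_0+\gamma(w-m_0)\le wD$. The whole block consists of $k$ windows, so it meets the constraint as well.

Now place the errors uniformly at random among the middle $m_0$ positions. By Hoeffding's inequality for sampling without replacement [14], the third condition fails with probability at most
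$$
2\sum_{s>\gamma s_0}e^{-2s(\gamma-D_0)^2}.
$$
This is below $1/2$ for large $s_0$. A uniform binary word therefore produces an acceptable pattern with probability at least
$$
2^{-m-1}\binom{m_0}{\lfloor m_0D_0\rfloor}\ge c\,e^{-wR_I(D)}/\sqrt w .
$$
Applying the scheme of Section IV to each of the $k$ segments gives (11).

## Appendix: Random Walk Estimates

### A. Proof of Lemma 1

By the Berry–Esseen theorem, $P(S(m)\in I)$ is within $C/\sqrt m$ of the corresponding Gaussian probability. This gives (i). It also gives $P(S(m)\in I)\ge c_1|I|/\sqrt m$ in the setting of (ii), once $G_0$ is large. A large $G_0$ also forces $m\ge2$.

Suppose that $S(m)\in I$ and $\max_s|S(s)|>L_0\sqrt m$. Then either the first half of the walk, or the second half read backward from time $m$, moves by more than $(L_0-H)\sqrt m$. By Kolmogorov's inequality, each of these events has probability at most $D_{\max}^2/(L_0-H)^2$.

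Given either half, part (i) shows that the other half brings $S(m)$ into $I$ with probability at most $C|I|/\sqrt m$. For large $L_0$, the excluded event therefore has probability at most $c_1|I|/(2\sqrt m)$. ∎

### B. Survival of ordered walks

Put $K=\ell(\ell-1)/2$ and $\mathbf o=(\ell,\ell-1,\dots,1)$. Let
$$
V(s)=g\mathbf o+(S_1(s),\dots,S_\ell(s)).
$$
The *gaps* of a vector $z$ are the differences $z_j-z_{j+1}$. Let $\tau$ be the first time at which $V$ has a negative gap.

**Lemma 4.** *(i) For $g\ge1$ and $m\ge1$, $P(\tau>m)\le C(g/\sqrt m)^K$.*

*(ii) Let $O$ be an open cube whose points have positive gaps. There are $g_0,c>0$ such that, for $g_0\le g\le\sqrt m/(2\ell^{3/2})$,*
$$
P\big(\tau>m,\ V(m)\in\sqrt m\,O\big)\ge c(g/\sqrt m)^K .
$$

*Proof.* For $\ell=1$, part (i) is trivial and part (ii) follows from the Berry–Esseen theorem. Assume that $\ell\ge2$.

Let $\Delta(z)=\prod_{i<j}(z_i-z_j)$. If $\xi$ has i.i.d. bounded coordinates, then $E\Delta(z+\xi)$ is an antisymmetric polynomial in $z$ with the same top-degree part as $\Delta$. It therefore equals $\Delta(z)$. It follows, as in [9], that $\Delta(V(s))$ and
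$$
M(s)=\Delta\big(V(s)+2D_{\max}\mathbf o\big)
$$
are martingales. Up to and including time $\tau$, every gap is at least $-2D_{\max}$, so $M(s)\ge0$. Also $M(0)\le Cg^K$.

With $|\cdot|$ the Euclidean norm, define
$$
\nu_R=\min\{s:|V(s)|^2+s\ge R^2\},\qquad q(R)=P(\tau>\nu_R).
$$
Then $\nu_R\le\lceil R^2\rceil$. If $R\ge|V(0)|$, then $|V(s)|\le R+D_{\max}\sqrt\ell$ for all $s\le\nu_R$.

*Part (i).* Starting at time $\nu_R$, run the walk for $s_R=\lceil\theta R^2\rceil$ further steps. Choose $\theta<1/4$ small, then $\epsilon$ small, and then $R_1$ large. For $R\ge\max(R_1,|V(0)|)$, each of the following then has conditional probability at most $2^{-K-2}$:

- The walk moves by more than $R/4$ during these steps (Kolmogorov's inequality).
- Some gap lies in $[0,\epsilon R)$ at time $\nu_R+s_R$ (Lemma 1(i)).

If the first event does not occur, then $\nu_R+s_R<\nu_{2R}$. Optional stopping of $M$ at $\min(\tau,\nu_R+s_R)$ bounds the probability of surviving to time $\nu_R+s_R$ with all gaps at least $\epsilon R$ by $M(0)/(\epsilon R)^K$. Thus
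$$
q(2R)\le2^{-K-1}q(R)+Cg^KR^{-K}.
$$
For $R\le2\max(R_1,|V(0)|)$ we trivially have $R^Kq(R)\le Cg^K$. Iterating gives
$$
q(R)\le C(g/R)^K\quad\text{for all }R>0.\tag{12}
$$
Since $\nu_{\sqrt m}\le m$, part (i) follows.

*Part (ii).* At time $\tau$, one gap has absolute value at most $2D_{\max}$. Let $r_j=2^j|V(0)|$. If $\nu_{r_j}<\tau\le\nu_{r_{j+1}}$, then $|\Delta(V(\tau))|\le Cr_j^{K-1}$. By (12),
$$
E\big[|\Delta(V(\tau))|;\ \tau<\infty\big]\le C\sum_{j\ge0}q(r_j)\,r_j^{K-1}\le Cg^{K-1}.
$$
Take $R=\sqrt{m/2}$, which is at least $|V(0)|$. Since $\Delta(V(0))\ge g^K$, optional stopping gives, for $g_0$ large,
$$
E\big[\Delta(V(\nu_R));\ \tau>\nu_R\big]\ge g^K/2 .
$$
The integrand is at most $CR^K$. It is at most $C\epsilon R^K$ when some gap is below $\epsilon R$, and by (12) such outcomes contribute at most $C\epsilon g^K$. For a small fixed $\epsilon$, we conclude that
$$
P\big(\tau>\nu_R,\ \text{all gaps of }V(\nu_R)\text{ are at least }\epsilon R\big)\ge c(g/\sqrt m)^K .
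$$

On this event, $V(\nu_R)/\sqrt m$ lies in a fixed compact set of vectors with positive gaps, and between $m/2-1$ and $m$ steps remain. From any such vector, Brownian motion has a positive probability of keeping its gaps positive and ending in $O$.

By Donsker's theorem, the walk does the same with probability at least $c$ for large $m$. This bound is uniform. Otherwise, we could pass to a subsequence along which the rescaled starting point, the rescaled remaining time and the step variance all converge, and Donsker's theorem for bounded triangular arrays would give a contradiction. Enlarging $g_0$ ensures that $m$ is large. ∎

### C. Proof of Lemma 2

We split the time interval into three parts, as in [11]. We may assume that $m\ge3$. Put $m_1=\lfloor m/3\rfloor$ and $m_2=m-2m_1$. Write $S=(S_1,\dots,S_\ell)$, and let
$$
S'(s)=S(m-s)-S(m)
$$
be the reversed walk, whose steps obey the same assumptions. The first $m_1$ steps of $S$, the first $m_1$ steps of $S'$ and the middle $m_2$ steps of $S$ are independent.

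*Part (i).* It suffices to treat $|I|\le1$. On $\mathcal O(g)$, both $g\mathbf o+S$ and $g\mathbf o+S'$ have nonnegative gaps for $m_1$ steps. By Lemma 4(i), this has probability at most $C(g/\sqrt m)^{2K}$.

Condition on those steps. By (3), each $S_j(m)$ with $j<\ell$ must lie in a given interval of length at most $2\ell g+1$. Given these values, $S_\ell(m)$ must lie in an interval of length at most one. Lemma 1(i), applied to the middle steps, gives a further factor $Cg^{\ell-1}m^{-\ell/2}$. Since $2K+\ell=\ell^2$, part (i) follows.

*Part (ii).* Take $G_0$ and $L_0$ from Lemma 1(ii), with $2(H+2)$ in place of $H$. It suffices to treat $|I|=G_0$ and then sum over disjoint subintervals. Let $O$ be an open cube of side one whose points have all gaps greater than $4L_0$.

Put $g'=\delta g$, where
$$
\delta=\min\Big\{\frac1{2\ell+3},\ \frac1{6\ell^{3/2}}\Big\}.
$$
Choose $G$ so large that $g'\ge\max(g_0,G_0)$ whenever $g\ge G$. By Lemma 4(ii), with probability at least $c(g/\sqrt m)^{2K}$, both $g'\mathbf o+S$ and $g'\mathbf o+S'$ have nonnegative gaps for $m_1$ steps and then lie in $\sqrt{m_1}\,O$. In that case $|S_j(m_1)-S'_j(m_1)|\le\sqrt{m_1}$ for every $j$.

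Condition on those steps, and fix $z$ with $\ell z\in I$. We require three things of the middle steps:

1. Each walk moves by at most $L_0\sqrt{m_2}$ during the middle period.
2. $|S_j(m)-z|\le g'$ for every $j<\ell$.
3. $T\in I$.

The last two requirements imply $|S_\ell(m)-z|\le\ell g'$.

The middle increment of walk $j$ is $S_j(m)-S_j(m_1)+S_j'(m_1)$. Its target interval therefore lies within $(H+2)\sqrt m\le2(H+2)\sqrt{m_2}$ of zero. Applying Lemma 1(ii) to the walks one at a time shows that the three requirements hold with probability at least $cg^{\ell-1}m^{-\ell/2}$.

It remains to check $\mathcal O(g)$. Since $\sqrt{m_2}\le2\sqrt{m_1}$, the gaps of $g'\mathbf o+S$ stay nonnegative during the middle period. So $S_{j+1}(s)-S_j(s)\le g'$ for $s\le m-m_1$.

For the last period we use $S(m-s)=S'(s)+S(m)$ and $|S_{j+1}(m)-S_j(m)|\le(\ell+1)g'$. These give
$$
S_{j+1}(s)-S_j(s)\le(\ell+2)g'\quad\text{for all }s\le m .
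$$
Both expressions in the definition of $\mathcal O(g)$ are therefore at most $(2\ell+3)g'\le g$. Multiplying the two probabilities proves part (ii). ∎

## References

[1] S. M. Sriramu and A. B. Wagner, "Exact redundancy for symmetric rate-distortion," arXiv:2601.11927, 2026.

[2] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion—Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[3] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[4] P. Lévy, "Sur une généralisation du théorème de Rolle," *C. R. Acad. Sci. Paris*, vol. 198, 1934.

[5] H. Hopf, "Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege," *Comment. Math. Helv.*, vol. 9, 1937.

[6] L. A. Shepp, "First passage time for a particular Gaussian process," *Ann. Math. Statist.*, vol. 42, 1971.

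[7] R. J. Huntington and J. I. Naus, "A simpler expression for $k$th nearest neighbor coincidence probabilities," *Ann. Probab.*, vol. 3, 1975.

[8] M. E. Fisher, "Walks, walls, wetting, and melting," *J. Stat. Phys.*, vol. 34, 1984.

[9] P. Eichelsbacher and W. König, "Ordered random walks," *Electron. J. Probab.*, vol. 13, 2008.

[10] D. Denisov and V. Wachtel, "Conditional limit theorems for ordered random walks," *Electron. J. Probab.*, vol. 15, 2010.

[11] D. Denisov and V. Wachtel, "Random walks in cones," *Ann. Probab.*, vol. 43, 2015.

[12] T.-Y. Wu, A. Tandon, L. R. Varshney, and M. Motani, "Skip-sliding window codes," arXiv:1711.09494, 2017.

[13] B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and Y. Zhang, "Sliding window adversarial channels," arXiv:2504.19773, 2025.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
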